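# Equivalence of Streaming Data-String Transducers by a Rank Argument

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Alur and Černý that equivalence of deterministic copyless streaming data-string transducers is in PSPACE, over any fixed totally ordered data domain, finite or infinite. Recombining the prefixes and suffixes of a shortest input on which two transducers differ gives a triangular matrix with nonzero diagonal. Because strings are never copied, a rank bound forces this input to have at most exponential length. It can then be guessed symbol by symbol while both transducers are run modulo a prime. The proof builds no intermediate automaton and uses no symbolic abstraction of runs. Beyond elementary algebra, it needs only Bertrand's postulate and Savitch's theorem. We also prove the companion PSPACE bound for pre/post conditions given by streaming acceptors.

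## 1 Introduction

We present an elementary proof that streaming data-string transducers can be tested for equivalence in polynomial space. Alur and Černý [1] introduced these machines to model programs that make one pass over a list. A transducer keeps finitely many data values, which it can compare with the input. It also keeps finitely many strings, which it can concatenate but can neither inspect nor duplicate. For example, it reverses a list by placing each new item at the front of a stored string. Equivalence is difficult because two transducers may assemble the same output in different orders, from unboundedly many data values.

The proof in [1] distinguishes three ways in which outputs can differ. For the hardest one it builds a one-counter machine, which guesses where each stored string will lie relative to a mismatch and tracks the order of the stored data symbolically. This requires a simulation invariant, a lemma that symbolic runs can be realized, and a space bound for one-counter reachability. For finite alphabets there is also an algebraic proof, due to Benedikt, Duff, Sharad and Worrell [3], which reduces equivalence to zeroness of polynomial automata.

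We take the encoding of strings from the algebraic approach and apply it directly to a shortest counterexample. We cut the counterexample at each position, and at each cut we rename the data so that the values held in data variables become $1,2,3,\ldots$. Renaming preserves counterexamples, whereas an earlier prefix followed by a later suffix is too short to be one. This yields a triangular matrix, whose rank bounds the length of the counterexample. The infinite domain thus costs only a renaming, and all kinds of disagreement are treated together. The resulting algorithm does no linear algebra. It runs the two transducers on a guessed input, with each string replaced by two residues.

## 2 Streaming transducers

### 2.1 Data strings and transducer definition

We use the model of [1]. Fix a totally ordered set $D$. A *data string* over a finite set $\Sigma$ of tags is a word over $\Sigma\times D$.

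A *streaming data-string transducer* (SDST) $S$ from $\Sigma$ to $\Gamma$ has finite sets $Q$ of states, $V$ of data variables and $X$ of string variables, with an initial state and a distinguished variable $curr\in V$. An *expression* is a word over $(\Gamma\times V)\cup X$. A partial function $O$ assigns output expressions to states. There are finitely many transitions $(q,\sigma,\varphi,q',\alpha)$. Here $q$ and $q'$ are states, $\sigma$ is an input tag, the test $\varphi$ is a Boolean combination of comparisons $v<curr$ and $curr<v$, and the assignment $\alpha$ maps $V$ to $V$ and $X$ to expressions. Two conditions are imposed.

- *Determinism.* Distinct transitions with the same source and tag have mutually exclusive tests.
- *Copylessness.* A string variable occurs at most once in each $O(q)$. For each transition, it occurs at most once in all the expressions $\alpha(x)$, $x\in X$, taken together.

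A *configuration* is a state together with a partial valuation of the variables. Initially the data variables are undefined and the string variables are empty. On reading $(\sigma,d)$, the transducer sets $curr$ to $d$, takes the transition from its state with tag $\sigma$ whose test is true, and executes the assignment in parallel. A test or expression that mentions an undefined variable is undefined. If no transition applies, we send the transducer to a sink state, counted in $Q$, which has no transitions and no output. If the input $w$ ends in state $q$, then $[\![S]\!](w)$ is the value of $O(q)$, when that is defined.

Put $\Lambda=(\Gamma\times D)\cup\{\bot\}$. We write an undefined output as the one-letter word $\bot$, so that $[\![S]\!]$ is a total function into $\Lambda^*$.

### 2.2 Properties

A *renaming* of a data string $w$ is a strictly increasing map $\pi$ from the data values of $w$ to a totally ordered set. It acts on words and configurations by replacing data values.

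**Proposition 1.** *For every renaming $\pi$ of $w$, the run of $S$ on $\pi(w)$ is the image under $\pi$ of its run on $w$. In particular, $[\![S]\!](\pi(w))=\pi([\![S]\!](w))$.*

*Proof.* Use induction along the run: $\pi$ preserves the outcome of every test and commutes with every assignment and output expression. ∎

The *control* of a configuration consists of its state, the partial valuation of its data variables, and the set of string variables that are defined. Only the contents of the strings are left out.

**Proposition 2.** *For every control $c$ and data string $v$ there is a word $\tau$ over $\Lambda\cup X$, called the template of $(c,v)$, with the following properties.*

1. *Every variable in $\tau$ is defined in $c$ and occurs only once.*
2. *Whenever an input $u$ leads to control $c$, the output $[\![S]\!](uv)$ is obtained from $\tau$ by replacing each variable with its content after $u$.*

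*Proof.* A control and an input symbol determine the transition taken and the next control. Hence $c$ and $v$ determine whether the output is defined. If it is not, take $\tau=\bot$. Otherwise, start from the final output expression and substitute into it the string assignments made while reading $v$, last one first. In each expression, replace the data variables by the values they have when it is evaluated. By copylessness, no substitution creates a repeated variable. No undefined variable appears, since it would make the output undefined. ∎

For example, suppose that a transducer appends private entries to $x$, appends public entries to $y$, and outputs $xy$. A suffix consisting of a public entry $b$ and a private entry $a$ has the template $x\,a\,y\,b$.

## 3 Decision Problems

In Sections 3.1–3.3 we fix SDSTs $S_1$ and $S_2$ from $\Sigma$ to $\Gamma$, with state sets $Q_1,Q_2$ and disjoint sets of variables. Together they have $r$ data variables and $k$ string variables. A *witness* is an input $w$ with $[\![S_1]\!](w)\ne[\![S_2]\!](w)$. The transducers are *equivalent* if there is no witness.

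By Proposition 1, renaming a witness gives a witness. A finite chain embeds in every infinite total order, so all infinite domains have the same witnesses up to renaming. We may therefore assume one of the following:

- $D=\mathbb{Q}$, in which case we put $h=r$;
- $D=\{1,\ldots,h\}$ for a constant $h$.

### 3.1 Strings as polynomials

Number the letters of the countable set $\Lambda$ by distinct positive integers, and identify each letter with its number. For a word $z=a_0\cdots a_{n-1}$, define
$$P(z)=\sum_{i<n}a_i t^i,\qquad T(z)=t^n .$$
The map $P:\Lambda^*\to\mathbb{Z}[t]$ is injective. For all words $z_1,\ldots,z_m$,
$$P(z_1\cdots z_m)=\sum_{i=1}^m T(z_1)\cdots T(z_{i-1})\,P(z_i),\qquad T(z_1\cdots z_m)=\prod_{i=1}^m T(z_i). \tag{1}$$
An input $w$ is a witness exactly when the polynomial
$$\Delta(w)=P([\![S_1]\!](w))-P([\![S_2]\!](w))$$
is nonzero.

**Lemma 1.** *Suppose that the inputs $u_1,\ldots,u_m$ all lead to the same pair of controls in $S_1$ and $S_2$. For any data strings $v_1,\ldots,v_m$, the matrix $\big(\Delta(u_iv_j)\big)_{i,j}$ has rank at most $3^k$ over the field $\mathbb{Q}(t)$.*

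*Proof.* Form a product by choosing one of the factors $1$, $T(x)$, $P(x)$ for each defined string variable $x$. There are at most $3^k$ such products. Evaluating a product on the contents after $u_1,\ldots,u_m$ gives a column vector of length $m$.

Fix $j$, and expand $P$ by (1) on the two templates for $v_j$. Neither template repeats a variable, so each term is one of our products times a polynomial that does not depend on $i$. Thus the $j$-th column of the matrix lies in the span of these vectors. ∎

### 3.2 Short witnesses

**Lemma 2.** *If there is a witness, then there is one of length less than*
$$N=|Q_1|\,|Q_2|\,(h+1)^r\,6^k$$
*whose data values lie in $D\cap\{1,\ldots,N\}$.*

*Proof.* Let $w$ be a shortest witness, of length $n$. For each $j\in\{0,\ldots,n\}$, choose an increasing bijection $\pi_j$ of $D$ that sends the values held in the data variables after $j$ steps into $\{1,\ldots,h\}$. For finite $D$, take the identity. For $D=\mathbb{Q}$, there are at most $r=h$ such values, and a piecewise linear map will do. Write
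$$\pi_j(w)=u_jv_j,\qquad |u_j|=j.$$
The word $u_jv_j$ is a witness. For $i<j$, the word $u_iv_j$ is shorter than $w$, so it is not a witness. Therefore
$$\Delta(u_jv_j)\neq0,\qquad \Delta(u_iv_j)=0\quad\text{for } i<j. \tag{2}$$

Group the indices $j$ by the pair of controls reached on $u_j$. By Proposition 1, every data variable in these controls is undefined or has a value in $\{1,\ldots,h\}$. So there are at most $|Q_1||Q_2|(h+1)^r2^k$ groups. By (2), the matrix $\big(\Delta(u_iv_j)\big)$ of each group is triangular with nonzero diagonal, and hence has full rank. By Lemma 1, the group has at most $3^k$ members. Thus $n+1\le N$.

Finally, rename the values of $w$, in increasing order, to $1,2,3,\ldots$. ∎

### 3.3 Equivalence checking

We use two classical facts. Bertrand's postulate says that for every integer $M\ge1$ there is a prime $p$ with $M<p\le2M$. Savitch's theorem [11] gives NPSPACE = PSPACE.

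**Theorem 1 (Alur and Černý).** *For every fixed totally ordered data domain, the equivalence problem for SDSTs is in* PSPACE.

*Proof.* Let $\ell$ be the total size of $S_1$ and $S_2$, including their alphabets, and put $M=\ell(N+1)$. By copylessness, each step adds at most $\ell$ letters to the stored strings. So an input of length less than $N$ produces outputs of length at most $M$. Take $\Gamma=\{1,\ldots,|\Gamma|\}$. Number $\Lambda$ so that $\bot$ gets $1$ and $(\gamma,d)$ gets $d|\Gamma|+\gamma$ for $d\in D\cap\{1,\ldots,N\}$. These numbers are at most $M$.

The following nondeterministic algorithm looks for a witness.

1. Guess integers $p$ and $b$ with $0\le b<p\le 2M$.
2. Guess fewer than $N$ input symbols, one at a time, with data values in $D\cap\{1,\ldots,N\}$, and run both transducers on them. Store the controls exactly. In place of each string $z$, store the values of $P(z)$ and $T(z)$ at $t=b$ modulo $p$, and compute concatenations by (1).
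3. Accept if the residues of $P$ for the two outputs differ.

Equal outputs have equal residues, so the algorithm accepts only if there is a witness.

Conversely, let $w$ be a witness given by Lemma 2, and let $p$ be a prime with $M<p\le2M$. The nonzero polynomial $\Delta(w)$ has coefficients of absolute value at most $M$, so it remains nonzero modulo $p$. Its degree is less than $p$, so some $b$ is not a root modulo $p$. The algorithm accepts on the guesses $p$, $b$ and $w$.

*Complexity.* The algorithm stores two states and $O(k+r)$ numbers, each with
$$O(\log M)=O\big(\log\ell+k+r\log(h+1)\big)$$
bits. Each step needs only the evaluation of tests and modular arithmetic. Inequivalence is therefore in NPSPACE = PSPACE, and this class is closed under complement. ∎

As in [1], the information stored depends only logarithmically on the number of states. This matters for the transducers obtained there from programs, which have few variables but exponentially many states.

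### 3.4 Checking pre/post conditions

For completeness, we also prove the second upper bound stated in [1]. It plays no part in Theorem 1, and it needs renaming but no algebra.

A *streaming acceptor* is an SDST without string variables. It accepts the inputs on which its output is defined. Given an SDST $S$ and acceptors $A_1,A_2$, a *violation* is an input $w$ accepted by $A_1$ such that $[\![S]\!](w)$ is defined and is rejected by $A_2$.

**Theorem 2 (Alur and Černý).** *For every fixed totally ordered data domain, deciding whether $(A_1,S,A_2)$ has no violation is in* PSPACE.

*Proof.* Renaming preserves violations, so we may again assume that $D$ is $\mathbb{Q}$ or $\{1,\ldots,h\}$. A *summary* of a string is a pair $(e,f)$ of configurations of $A_2$ such that the string leads from $e$ to $f$.

Cut a violation as $uv$. Give each variable of the corresponding template the summary formed by the configurations in which $A_2$ enters and leaves its content while reading $[\![S]\!](uv)$. The *record* of the cut consists of these summaries and the controls of $A_1$ and $S$ after $u$.

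If cuts $u'v'$ and $uv$ of two violations have the same record, then $u'v$ is a violation. Indeed, $A_1$ accepts it, and its output comes from the same template as that of $uv$. After each letter or variable of this template, $A_2$ is in the same configuration on both outputs.

Take a shortest violation. As in Lemma 2, for each cut $j$ rename it to $u_jv_j$ so that the polynomially many values in the record become $1,2,3,\ldots$ (for finite $D$, do nothing). The number of possible records is then at most some $N'$ exponential in the size of the instance. Equal records at $i<j$ would give the shorter violation $u_iv_j$. So there is a violation of length less than $N'$, and after renaming its values lie in $D\cap\{1,\ldots,N'\}$.

The algorithm guesses such an input. It maintains the controls of $A_1$ and $S$ and at most one summary per string variable, all with values in the same range. Initial summaries have the form $(e,e)$. At an assignment $y:=z_1\cdots z_m$, it either leaves $y$ without a summary or guesses configurations $e_0,\ldots,e_m$ and gives $y$ the summary $(e_0,e_m)$. In the latter case it checks that each $z_i$ is either a symbol whose value leads from $e_{i-1}$ to $e_i$, or a variable whose summary before the step was $(e_{i-1},e_i)$. It accepts if $A_1$ accepts and the final output expression passes the same check, from the initial configuration of $A_2$ to a rejecting one.

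By induction, all stored summaries are true, so acceptance implies a violation. Conversely, the summaries in the records of a violation pass every check, because the template before a step is obtained by substituting that step's assignment into the template after it. The space used is polynomial, and Savitch's theorem applies. ∎

## 4 Related Work

The model and both theorems are due to Alur and Černý [1]. Locating a mismatch with counters goes back to Gurari's work on two-way transducers [7], and the method extends to functionality of nondeterministic streaming transducers [2].

The closest predecessor of our proof is the work of Benedikt, Duff, Sharad and Worrell [3], who obtain the PSPACE bound for copyless transducers over finite alphabets through polynomial automata. Before them, Seidl, Maneth and Kemper [13] encoded output strings as numbers and exploited the multi-affine maps that arise in the absence of copying. Lemma 1 is a rank formulation of this known idea. See also [10] for equivalence of copyless cost register automata. The standard route from such a linearization to PSPACE builds a weighted automaton of exponential dimension and simulates a parallel zeroness algorithm on it [14, 9]. We need neither step, since linear algebra enters only in bounding the length of a witness.

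Bounding a shortest witness by a dimension is classical for weighted automata [12]. Comparing strings by modular fingerprints is familiar from Karp and Rabin [8]. Normalizing stored data by automorphisms is standard for automata over infinite alphabets [4], and the summaries of Section 3.4 are the usual entry and exit pairs of automata theory. Our contribution is the combination in Lemma 2. The triangular pattern (2) depends only on lengths, so it survives a different renaming at every cut.

Bojańczyk, Klin and Moerman [5] decide equivalence of weighted register automata over ordered data in EXPTIME. They also bound the length of a witness and then restrict to finitely many data values. Their bound rests on a finite-length theorem for equivariant subspaces of infinite-dimensional spaces. Here each prefix leads to a single pair of controls, and ordinary matrix rank suffices. Bojańczyk and Stefański [6] prove decidability of equivalence for a different class of data transducers, in which the data registers themselves are single-use.

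## 5 Conclusions

Two inequivalent SDSTs over an infinite ordered domain, with $r$ data variables and $k$ string variables in total, differ on an input of length less than $|Q_1||Q_2|(r+1)^r6^k$. This follows from one rank estimate and one triangular matrix. The PSPACE bound then follows by running the transducers on fingerprints.
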